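# A uniform Parisi formula for high-dimensional Gaussian fields with isotropic increments

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** Primary: 60K35; Secondary: 82B44, 60G15, 60G60.

**Abstract.** Consider a particle in a Gaussian potential with isotropic increments. Its state space is $S^N$, where $S$ is a compact subset of a Euclidean space, and the a priori measure is a product measure. The correlator is any continuous one that is admissible in all dimensions, and may be singular at the origin. We prove that the mean log-partition function per coordinate lies within $C\beta\mathcal D N^{-1/45}$ of the infimum of a convex Parisi-type functional. Here $\beta$ is the inverse temperature, $\mathcal D$ is Dudley's entropy integral of the single factor $S$, and $C$ is an absolute constant. As a consequence, for fields with isotropic increments and finite entropy integral, a one-dimensional variational formula gives the expected maximum over $[0,1]^N$ with relative error at most $CN^{-1/45}$, uniformly in the field.

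## 1 Introduction

Fyodorov and Sommers [10] and Fyodorov and Bouchaud [9] predicted that replica symmetry breaking describes a particle in a high-dimensional Gaussian potential with isotropic increments. For product state spaces, Klimovsky [13, Theorem 2.2] represented the limiting free energy as a saddle-point value of a regularised Parisi functional minus a non-negative remainder. That remainder is itself defined as a limit of Gibbs averages. Its removal was announced in [13] without proof.

For a fixed smooth covariance, much is now known. The Parisi formula [11, 21] was extended to general bounded spins by Panchenko [19], and to non-convex vector spin models by Boursier, Chen, Ho, Issa and Mourrat [5]. Ben Arous and Kivimae [3] treated smooth isotropic potentials with quadratic confinement. Rates of convergence are available for some Ising models: see Aronow and Lopatto [1], and the discussion in [5]. The quantitative arguments of [1, 5, 15] rest on a log-concavity property together with a transitive symmetry of the state space. They do not give bounds that are uniform over rough correlators and arbitrary a priori measures.

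In this paper, we prove such a bound for product state spaces. The formula has no remainder, no regularisation and no saddle point. It holds in every dimension, with an error that depends on the correlator and on the state space only through one entropy integral. For a fixed model, the value of the limit should also be accessible from [5] by approximation. The new point is the uniform estimate, which allows all parameters to vary with $N$ and persists at zero temperature. The main input from earlier work is a concavity theorem of [5].

Section 2 contains the statements, and Sections 3–5 contain the proofs. Section 6 lists some remaining questions. The Appendix gives a proof of the concavity theorem in the form that we use.

## 2 Setup and main results

Fix $\kappa\in\mathbb N$. For $u\in(\mathbb R^\kappa)^N$, write $\|u\|^2=\sum_i|u_i|^2$. Let $X_N$ be a measurable centred Gaussian field with $X_N(0)=0$ and
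$$\mathbb E\big[(X_N(u)-X_N(v))^2\big]=D\big(\|u-v\|^2/N\big).$$
The continuous *correlators* that are admissible in all dimensions are the functions [23]
$$D(r)=Ar+\int_0^\infty\big(1-e^{-t^2r}\big)\Lambda(dt),\qquad A\ge0,\quad\int_0^\infty\frac{t^2\,\Lambda(dt)}{1+t^2}<\infty. \tag{2.1}$$
We exclude $D\equiv0$. Then $D$ is concave and subadditive, and it is smooth with $D'>0$ on $(0,\infty)$. We allow $D'(0+)=\infty$.

**Assumptions.** Let $S\subset\mathbb R^\kappa$ be compact with at least two points, and let $\mu$ be a probability measure with support $S$. For $\beta\ge0$, the *log-partition function* is
$$p_N(\beta)=\frac1N\log\int_{S^N}\exp\big(\beta\sqrt N X_N(u)\big)\,\mu^{\otimes N}(du).$$
Equip $\mathbb R^\kappa$ with the metric $\sqrt{D(|a-b|^2)}$. For a bounded set $T$, let $\sigma(T)$ be its diameter in this metric. Let $\mathcal N(T,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $T$. The *entropy integral*
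$$\mathcal D(T)=\int_0^\infty\sqrt{\log\mathcal N(T,\varepsilon)}\,d\varepsilon$$
is monotone in $T$, and $\mathcal D(T)\ge\sigma(T)\sqrt{\log2}$. The letter $C$ denotes absolute constants, which may change from line to line.

**Parisi-type functional.** Fix $d\ge\max_{a,b\in S}|a-b|^2$ and put
$$D^*(q)=\max_{0\le r\le d}\big(D(r)-qr\big),\qquad q\ge0.$$
The space $\mathcal X$ of *order parameters* consists of the distribution functions of finitely supported probability measures on $[0,\infty)$. Given $x\in\mathcal X$, choose $Q$ with $x(Q)=1$. Let $f_x$ solve
$$\partial_qf+\frac12\sum_{i=1}^\kappa\Big(\partial_{y_i}^2f+x(q)(\partial_{y_i}f)^2\Big)=0,\qquad(y,q)\in\mathbb R^\kappa\times[0,Q],$$
$$f(y,Q)=\log\int_S\exp\Big(\beta u\cdot y-\frac{\beta^2}2|u|^2\int_0^Qx(q)\,dq\Big)\mu(du),$$
by the usual Cole–Hopf recursion. The value $f_x(0,0)$ does not depend on $Q$. Define
$$\mathcal P(\beta)[x]=f_x(0,0)+\frac{\beta^2}4\int_{[0,\infty)} D^*(q)\,dx(q),\qquad\mathcal P(\beta)=\inf_{x\in\mathcal X}\mathcal P(\beta)[x].$$
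The use of a Legendre transform follows the Hopf–Lax form of the Parisi formula in [17].

**Main results.**

**Theorem 2.1 (Uniform Parisi formula).** *The functional $x\mapsto\mathcal P(\beta)[x]$ is convex. There is an absolute constant $C$ such that, for all $\kappa,S,\mu,D$ as above, all $\beta>0$ and all $N\in\mathbb N$,*
$$0\le\mathcal P(\beta)-\mathbb E\,p_N(\beta)\le C\beta\,\mathcal D(S)\,N^{-1/45}. \tag{2.2}$$
*Moreover, $p_N(\beta)\to\mathcal P(\beta)$ almost surely and in $L^1$, even if $\mathcal D(S)=\infty$.*

**Corollary 2.2 (Maxima).** *Assume $\mathcal D(S)<\infty$, and take $X_N$ continuous on $S^N$. Then $\mathcal P_\infty=\lim_{\beta\to\infty}\mathcal P(\beta)/\beta$ exists, and*
$$0\le\mathcal P_\infty-N^{-1/2}\,\mathbb E\max_{S^N}X_N\le C\,\mathcal D(S)\,N^{-1/45}.$$
*If $S=[0,1]$, the right-hand side can be replaced by $C\mathcal P_\infty N^{-1/45}$.*

In a given dimension there are more fields than (2.1) describes, random waves for instance. By [23], every centred, mean-square continuous Gaussian field $Y$ with isotropic increments on $\mathbb R^N$ satisfies
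$$\mathbb E\big[(Y(u)-Y(v))^2\big]=\frac AN\|u-v\|^2+\int_0^\infty\mathbb E\big[1-\cos\big(\sqrt2\,t\|u-v\|\,\vartheta_1\big)\big]\Lambda(dt). \tag{2.3}$$
Here $\vartheta$ is uniform on the unit sphere of $\mathbb R^N$, and $(A,\Lambda)$ is as in (2.1).

**Corollary 2.3 (Fields in a fixed dimension).** *Let $Y$ be separable and satisfy (2.3). Define $D$ by (2.1) with the same $(A,\Lambda)$, let $S=[0,1]$, and assume $0<\mathcal D(S)<\infty$. Then*
$$\Big|N^{-1/2}\,\mathbb E\sup_{[0,1]^N}Y-\mathcal P_\infty\Big|\le C\,\mathcal P_\infty N^{-1/45}.$$

**Remark 2.4.** For finite $S$, we have $\mathcal D(S)\le\sqrt{D(d)\log|S|}$, so (2.2) involves no derivative of $D$. For the fractional Brownian field, $D(r)=r^\alpha$, the relative error in Corollary 2.2 on the cube is uniform in $\alpha\in(0,1]$.

**Heuristics.** Guerra and Toninelli [12] showed that coupling two copies of a system raises the free energy. We show that the gain is small. If $\rho$ and $\rho'$ are the normalised squared distances between two replicas in the two copies, then
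$$D\Big(\frac{\rho+\rho'}2\Big)\le\max\{D(\rho),D(\rho')\}.$$
So it suffices to make $D(\rho)$ concentrate, and no smoothness is needed. Concentration holds at each level of an auxiliary cascade. In place of a symmetry, we minimise over the law of a sampled configuration, with an entropy penalty. The second-order condition at the minimiser gives the missing variance bound. Summing the gains over the dimensions $N,2N,4N,\dots$ then yields (2.2).

## 3 Comparison with cascades

The substitutions $D\mapsto\beta^2D$ and $q\mapsto\beta^2q$ reduce Theorem 2.1 to $\beta=1$. We assume this until the proofs of the corollaries. Put
$$\Delta^N(u,u')=ND\big(\|u-u'\|^2/N\big).$$
We write $H(\pi)$ for entropy, $H(\pi'|\pi)$ for relative entropy, and $I$ for mutual information.

### 3.1 Auxiliary structures

Let $\Sigma$ be a finite set. A *kernel* on $\Sigma$ is a function $\Delta(u,u')=|v_u-v_{u'}|^2$, where the $v_u$ are Euclidean vectors. Put $W(\Delta)=\mathbb E\max_ug\cdot v_u$, with $g$ standard Gaussian.

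A *cascade* $\boldsymbol\Delta$ consists of levels $0=m_0<m_1<\dots<m_{K+1}=1$ and kernels $\Delta_0,\dots,\Delta_K$, realised by vectors $v_{j,u}$. Write
$$w_j=m_{j+1}-m_j,\qquad\Delta_{\le j}=\Delta_0+\dots+\Delta_j.$$
With independent standard Gaussian vectors $g_j$, let $Y_j(u)=g_j\cdot v_{j,u}-\frac{m_j}2|v_{j,u}|^2$. For $h\in\mathbb R^\Sigma$, define
$$\Phi_K(h)=\log\sum_ue^{h(u)},\qquad\Phi_{j-1}(h)=\frac1{m_j}\log\mathbb E\,e^{m_j\Phi_j(h+Y_j)},\qquad\Phi(h;\boldsymbol\Delta)=\mathbb E\,\Phi_0(h+Y_0).$$
We identify a single kernel $\Delta$ with the cascade $(\Delta,0,\dots,0)$, for any choice of levels. For finite $S$, this gives $\Phi(\log\mu^{\otimes N};\Delta^N)=N\,\mathbb Ep_N$.

Put $h_j=h+Y_0+\dots+Y_j$. The *tilted law* of $(g,U)$, with $U\in\Sigma$, has density proportional to
$$\exp\Big(-\frac12|g|^2+h_K(U)-\sum_{j=0}^Kw_j\Phi_j(h_j)\Big). \tag{3.1}$$
Expectations involving $U$ refer to this law. Let $\mathcal F_j$ be generated by $g_0,\dots,g_j$, and let $\mathcal F_{K+1}$ be generated by $(g,U)$. Let $U_j'$ be a conditionally independent copy of $U$ given $\mathcal F_j$.

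Suppose that $\tau\phi(g,u)$ is added to $h_K(u)$, where $\phi$ has linear growth. Put $\phi_i=\mathbb E[\phi(g,U)|\mathcal F_i]$. Differentiating the recursion at $\tau=0$ gives
$$\partial_\tau\Phi_j=\phi_j,\qquad\partial_\tau^2\Phi_j=\sum_{i=j+1}^{K+1}m_i\,\mathbb E\big[(\phi_i-\phi_{i-1})^2\big|\mathcal F_j\big]\ge m_{j+1}\operatorname{Var}(\phi|\mathcal F_j). \tag{3.2}$$

For a probability measure $\pi$ on $\Sigma$, the *free energy with marginal $\pi$* is
$$F(\pi;\boldsymbol\Delta)=\inf_h\big\{\Phi(h;\boldsymbol\Delta)-\pi(h)\big\}-H(\pi).$$
Restricting $\Sigma$ to the support of $\pi$ does not change $F$. After this restriction, the infimum is attained at an $h$ that is unique up to constants and is characterised by $U\sim\pi$. We call the corresponding law (3.1) the *optimal law*. Note that $F(\pi;0)=0$.

### 3.2 Interpolation

Let $G_i$ be the law of $U$ given $\mathcal F_i$, viewed as a vector. By Gaussian integration by parts, the gradient of $\Phi$ with respect to the covariance matrix of $Y_j$ is
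$$\tfrac12\mathbb E\big[\nabla^2\Phi_j+m_jG_j^{\otimes2}-m_j\operatorname{diag}G_j\big]=\tfrac12\sum_{i\ge j}w_i\,\mathbb E\big[\operatorname{diag}G_i-G_i^{\otimes2}\big].$$
The equality follows from (3.2) and summation by parts. Hence, along a segment of cascades with fixed levels, we have Guerra's formula [11]:
$$\frac d{dt}\Phi(h;\boldsymbol\Delta_t)=\frac14\sum_{j=0}^Kw_j\,\mathbb E\,\dot\Delta_{\le j}(U,U_j'). \tag{3.3}$$
In particular, $\Phi$ depends on the vectors only through the kernels. Furthermore,
$$\Delta'_{\le j}\le\Delta_{\le j}+c_j\ \text{ for all }j\quad\Longrightarrow\quad\Phi(h;\boldsymbol\Delta')\le\Phi(h;\boldsymbol\Delta)+\frac14\sum_jw_jc_j. \tag{3.4}$$
The same comparison holds for $F$, so $F\ge0$. For bounded kernels, (3.4) remains valid when the sum over $\Sigma$ is replaced by an integral.

Let $x=\sum_jw_j\mathbf 1_{[q_j,\infty)}\in\mathcal X$, with $q_0\le\dots\le q_K$. Let $\mathbf L^N_x$ be the cascade on $S^N$ with $L_{\le j}(u,u')=q_j\|u-u'\|^2$. Its recursion factorises over the coordinates, and its value with a priori measure $\mu^{\otimes N}$ is $Nf_x(0,0)$. Since $\Delta^N\le L_{\le j}+ND^*(q_j)$, (3.4) gives
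$$\mathbb E\,p_N\le\mathcal P(1)[x],\qquad x\in\mathcal X. \tag{3.5}$$
This is the first inequality in (2.2).

**Lemma 3.1 (Concavity; Boursier, Chen, Ho, Issa and Mourrat).** *For fixed $\pi$ and fixed levels, $F(\pi;\boldsymbol\Delta)$ is a concave function of $(\Delta_0,\dots,\Delta_K)$.*

This is the first assertion of [5, Theorem 1.1], applied to step paths and to spins that are the basis vectors of $\mathbb R^\Sigma$. The function $\varphi^\pi$ of [5] equals $-F$ up to an affine term. See also the Appendix.

Freezing the optimal $h$ gives a function that touches $F$ from above. Lemma 3.1 and (3.3) therefore give the *tangent inequality*
$$F(\pi;\boldsymbol\Delta')\le F(\pi;\boldsymbol\Delta)+\frac14\sum_jw_j\,\mathbb E\big[(\Delta'_{\le j}-\Delta_{\le j})(U,U_j')\big]. \tag{3.6}$$
Here the cascades have the same levels, and the expectation is under the optimal law for $(\pi,\boldsymbol\Delta)$.

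**Lemma 3.2 (Cost of a partition).** *Let $\mathcal Q$ be a partition of $\Sigma$, and let $j\ge1$. Add to $\Delta_j$ any non-negative multiple of $\mathbf 1\{u,u'\text{ lie in different cells}\}$. Then $\Phi$ and $F$ increase by at most $m_j^{-1}\log|\mathcal Q|$.*

*Proof.* Let $\Phi_i^P$ denote the recursion with the sum restricted to the cell $P$. By backward induction and the subadditivity of $t\mapsto t^\alpha$ for $\alpha\le1$,
$$e^{m\Phi_i}\le\sum_Pe^{m\Phi_i^P},\qquad0<m\le m_{i+1}.$$
The added field $Z$ equals a constant $Z_P$ on each cell, and $\mathbb Ee^{m_jZ_P}=1$. Therefore
$$\mathbb E\,e^{m_j\Phi_j(h+Z)}\le\sum_Pe^{m_j\Phi_j^P(h)}\le|\mathcal Q|\,e^{m_j\Phi_j(h)}.$$
This bound is uniform in $h$, so it passes through the rest of the recursion. ∎

### 3.3 Concentration of distances

**Proposition 3.3.** *Let $n\ge8$ be an integer, let $\Delta\le R^2$ be a kernel on $\Sigma$, and let $E>0$. Assume:*

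*(i) $W(\Delta)\le E$, and for every $s>0$ there is a partition of $\Sigma$ into at most $\exp(E^2/s^2)$ cells, on each of which $\Delta\le s^2$;*

*(ii) $E^2\ge2n^{41}R^2$ and $2^{-n}\le E/(nR^2)<1$.*

*Then, for every $\pi$, there exist a probability measure $\pi'$ and a cascade $\boldsymbol\Delta$ such that*

*(a) $H(\pi'|\pi)\le4n^{40}$;*

*(b) $F(\pi';\boldsymbol\Delta)\le F(\pi;\Delta)+7E/n$;*

*(c) $\Delta_{\le j}\ge\Delta$ for $j\ge1$, and $w_0R^2\le E/n$;*

*(d) $\sum_jw_j\,\mathbb E|\xi_j-\xi_j'|\le CE/n$.*

*Here $\xi_j=\Delta(U,U_j')$ under the optimal law for $(\pi',\boldsymbol\Delta)$, and $\xi_j'$ is an independent copy of $\xi_j$.*

*Proof.* **Step 1: the cascade.** Put $\ell=n^8$ and $\theta=n^{40}/E$. Let $J$ be the least integer with $2^{-J}\le E/(nR^2)$. By (ii), $1\le J\le n$ and $\theta\le2^{-J}$.

For each $M\in\{2^{-J},\dots,2^{-1}\}$, *block $M$* consists of the $\ell^2$ levels $M(1+i/\ell^2)$, $0\le i<\ell^2$. The levels of all blocks, in increasing order, are $m_1,\dots,m_K$. Thus $m_1=2^{-J}$, and $w_j=M/\ell^2$ in block $M$. Put
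$$s_M^2=\frac{n^2E}M,\qquad\bar a_M=\frac E{\ell^2M}.$$
Since $M\ge\theta$,
$$\frac1{\bar a_M}\le\frac M{\theta\bar a_M}=\frac{M^2}{\ell^3}. \tag{3.7}$$
By Schoenberg's theorem, there are unit vectors $v^M_u$ with $v_u^M\cdot v_{u'}^M=\exp(-\Delta(u,u')/s_M^2)$. Let $\mathcal Q_M$ be the partition from (i) with $s=s_M$.

Choose parameters $a_j\in[\bar a_M,3\bar a_M]$ for $j$ in block $M$. Define $\Delta_0^\circ=0$ and
$$\Delta^\circ_j(u,u')=\mathbf 1_{\{j=1\}}\Delta(u,u')+a_j\big|v_u^M-v_{u'}^M\big|^2.$$
The cascade $\boldsymbol\Delta(a)$ is obtained from $\boldsymbol\Delta^\circ(a)$ by adding $R^2\mathbf 1\{u,u'\text{ lie in different cells of }\mathcal Q_M\}$ at the first level of each block $M$. Property (c) holds.

We have $|v_u^M-v_{u'}^M|^2\le2\Delta/s_M^2$, and hence $\Delta^\circ_{\le j}\le(1+6/n)\Delta$. By (3.4), concavity and $F(\cdot\,;\Delta)\le W(\Delta)\le E$,
$$F(\cdot\,;\boldsymbol\Delta^\circ(a))\le(1+6/n)F(\cdot\,;\Delta)\le F(\cdot\,;\Delta)+6E/n.$$
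Since $\log|\mathcal Q_M|\le ME/n^2$, Lemma 3.2 gives
$$F(\cdot\,;\boldsymbol\Delta(a))\le F(\cdot\,;\boldsymbol\Delta^\circ(a))+E/n. \tag{3.8}$$

**Step 2: minimisation.** Minimise
$$\mathcal J(\pi',a)=F(\pi';\boldsymbol\Delta(a))+\Big(\frac1\theta-1\Big)H(\pi'|\pi)+\sum_M\sum_{j\in\text{block }M}\frac M{\bar a_M}(a_j-2\bar a_M)^2$$
over $\pi'\ll\pi$ and over the allowed $a$. The function $F+H$ is finite, concave and upper semicontinuous on the simplex, and hence continuous there. It is also uniformly Lipschitz in $a$. So a minimiser $(\pi',a)$ exists.

Comparing with $(\pi,2\bar a)$ shows that
$$\mathcal J(\pi',a)\le F(\pi;\Delta)+7E/n\le2E.$$
All three terms of $\mathcal J$ are non-negative, and $\theta\le1/2$. This proves (a) and (b).

From now on, we restrict $\Sigma$ to the support of $\pi'$ and fix the optimal $h$. By (3.6) with $\boldsymbol\Delta'=0$, we have $\frac14\sum_{i\ge1}w_i\mathbb E\xi_i\le2E$. For $j$ in block $M$, (3.3) then gives
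$$0\le\partial_{a_j}\Phi\le4E/s_M^2\le M/2. \tag{3.9}$$
The point $a$ also minimises $\Phi(h;\boldsymbol\Delta(\cdot))$ plus the quadratic penalty. The penalty has slopes $\mp2M$ at the endpoints of the range of $a_j$. Hence $a$ is an interior point.

**Step 3: concentration of the auxiliary energies.** Fix a block $M$, and drop $M$ from $v^M$, $\bar a_M$ and $s_M$. For $j$ in this block, $Y_j(u)$ contains the term $\sqrt{a_j}\,z_j\cdot v_u-m_ja_j/2$, where $z_j$ is a subvector of $g_j$. Put
$$y_j=z_j\cdot v_U/\sqrt{a_j}.$$
Then $\partial_{a_j}\Phi=\frac12(\mathbb Ey_j-m_j)$, so (3.9) gives $\mathbb Ey_j\le3M$.

Replace $a_j$ by $a_j+\tau$. By (3.2) and the implicit function theorem, the optimal $h$ for the marginal $\pi'$ can be chosen smooth in $\tau$. Let $c$ be its derivative at $\tau=0$, normalised by $\pi'(c)=0$. Let $\psi(\tau)$ be the value of $\Phi$ at $(h+\tau c,\ a_j+\tau)$. Since $\nabla_h\Phi=\pi'$, we have $\psi''(0)=\partial_{a_j}^2F$, which is non-positive by Lemma 3.1.

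On the other hand, $\Delta_0=0$ and $m_1\ge\theta$. So (3.2) gives
$$0\ge\psi''(0)\ge\theta\operatorname{Var}\big(c(U)+y_j/2\big)-\frac{\mathbb Ey_j}{4a_j}. \tag{3.10}$$

Now let $\pi_\tau=(1+\tau\theta c)\pi'$. In $\mathcal J(\pi_\tau,a_j+\tau)$, bound the term $F$ from above by
$$\psi(\tau)-\pi_\tau(h+\tau c)-H(\pi_\tau).$$
This bound is an equality at $\tau=0$, so the resulting function has a local minimum there. Its second derivative at $0$ is
$$\psi''(0)+\Big(-2\theta+\theta^2+\Big(\frac1\theta-1\Big)\theta^2\Big)\operatorname{Var}c(U)+\frac{2M}{\bar a}\ \ge\ 0.$$
Thus $\theta\operatorname{Var}c(U)\le2M/\bar a$. Together with (3.10) and (3.7), this gives
$$\operatorname{Var}y_j\le22M^2\ell^{-3}. \tag{3.11}$$

**Step 4: the Hessian.** Define
$$b_i=\mathbb E[v_U|\mathcal F_i],\qquad\delta_i=\mathbb E\big[|b_{i+1}-b_i|^2\,\big|\,\mathcal F_i\big].$$
Let $\Theta_i\ge0$ be the Hessian at $0$ of $y\mapsto\Phi_i(h_i+y\cdot v)$. Suppose that $i$ and $i+1$ lie in the block. In the integral defining $\Phi_i$, absorb $y$ into a shift of $z_{i+1}$, and differentiate the Gaussian density. This gives
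$$\operatorname{Cov}(z_{i+1}|\mathcal F_i)=\mathrm{Id}+a_{i+1}m_{i+1}\Theta_i,\qquad\operatorname{Cov}(b_{i+1},z_{i+1}|\mathcal F_i)=\sqrt{a_{i+1}}\,\Theta_i.$$
Let $\lambda=\|\Theta_i\|$ be the operator norm. The Cauchy–Schwarz inequality along a top eigenvector gives $a_{i+1}\lambda^2\le\delta_i(1+a_{i+1}m_{i+1}\lambda)$. So either $\lambda\le1/(a_{i+1}m_{i+1})$ or $\lambda\le2m_{i+1}\delta_i$. By (3.7) and (3.2),
$$\|\Theta_i\|\le M(4\delta_i+\ell^{-3}),\qquad\|\operatorname{Cov}(v_U|\mathcal F_i)\|\le4\delta_i+\ell^{-3}. \tag{3.12}$$

**Step 5: integration by parts.** Suppose that $j$ and $j+\ell$ lie in the block. Put
$$\bar b=\frac1\ell\sum_{i=j}^{j+\ell-1}b_i,\qquad\omega_j=\mathbb E|b_{j+\ell}-b_j|^2=\sum_{i=j}^{j+\ell-1}\mathbb E\delta_i.$$
Condition on $U=u$, as in [1, 5, 15], and write the density (3.1) as $e^{-V(g)}$. Let $\partial$ be the derivative in the direction that shifts $z_j$ by $v_u/\sqrt{a_j}$ and $z_{j+\ell}$ by $-v_u/\sqrt{a_{j+\ell}}$. This shift changes $h_i$ only for $j\le i<j+\ell$. Therefore
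$$\partial V=y_j-y_{j+\ell}+\frac M\ell\,\bar b\cdot v_u,\qquad\partial^2V=\frac1{a_j}+\frac1{a_{j+\ell}}+\frac M{\ell^2}\sum_{i=j}^{j+\ell-1}v_u\cdot\Theta_iv_u.$$
Integration by parts, (3.7) and (3.12) give
$$\mathbb E(\partial V)^2=\mathbb E\,\partial^2V\le M^2\big(3\ell^{-3}+4\omega_j\ell^{-2}\big).$$
With (3.11), it follows that $\operatorname{Var}(\bar b\cdot v_U)\le C(\ell^{-1}+\omega_j)$. Now write
$$e^{-\xi_j/s^2}=v_{U_j'}\cdot v_U=\bar b\cdot v_U+(b_j-\bar b)\cdot v_U+(v_{U_j'}-b_j)\cdot v_U.$$
The second term has second moment at most $\omega_j$. By (3.12), the third has second moment at most $4\omega_j+\ell^{-3}$. Hence
$$\operatorname{Var}\big(e^{-\xi_j/s^2}\big)\le C(\ell^{-1}+\omega_j).$$
The martingale $b$ takes values in the unit ball, so $\sum_j\omega_j\le\ell$. For the last $\ell$ levels of the block, bound the variance by $1$. The average of these variances over the block is then at most $C/\ell$.

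**Step 6: proof of (d).** For $j$ in block $M$,
$$|\xi_j-\xi_j'|\le3s_M^2\big|e^{-\xi_j/s_M^2}-e^{-\xi_j'/s_M^2}\big|+R^2\big(\mathbf 1\{\xi_j>s_M^2\}+\mathbf 1\{\xi_j'>s_M^2\}\big).$$
By Step 5, the first term contributes at most $CMs_M^2\ell^{-1/2}=CE/n^2$ per block. There are at most $n$ blocks.

If $\xi_j>s_M^2$, then $U$ and $U_j'$ lie in different cells of $\mathcal Q_M$. So (3.6) with $\boldsymbol\Delta'=\boldsymbol\Delta^\circ$, together with (3.8), gives
$$\sum_M\sum_{j\in\text{block }M}w_jR^2\,\mathbb P(\xi_j>s_M^2)\le4E/n.$$
Finally, level $0$ contributes at most $w_0R^2\le E/n$. ∎

## 4 Doubling the dimension

For a finitely supported $\pi$ on $(\mathbb R^\kappa)^N$, put $F_N(\pi)=F(\pi;\Delta^N)$. For a finitely supported $\nu$ on $\mathbb R^\kappa$, put
$$\varphi_N(\nu)=F_N(\nu^{\otimes N})/N.$$
A random variable used as the argument of $F$ stands for its law, and $U|Z$ stands for the conditional law of $U$ given $Z$.

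### 4.1 Entropy estimates

For a single kernel, the Gibbs variational principle gives
$$F(\pi;\Delta)=\max\big\{\mathbb E\,g\cdot v_U-I(U;g)\big\}, \tag{4.1}$$
where the maximum is over couplings of $U\sim\pi$ with a standard Gaussian $g$. Indeed, every coupling is bounded by $\Phi(h;\Delta)-\pi(h)-H(\pi)$, and the optimal law attains this bound. This is an entropic version of Fernique's functional, cf. [14].

By the definition of $\Phi$ and by (4.1), respectively,
$$F(\pi;\Delta+\Delta')\le F(\pi;\Delta)+W(\Delta'),\qquad0\le F(\pi;\Delta)-\frac{F(\pi;t^2\Delta)}t\le\frac{\log|\Sigma|}t \tag{4.2}$$
for $0<t\le1$.

Formula (4.1) also holds if $g$ has another law $\lambda$ with finite mean. Denote the resulting value by $F^\lambda$. If $|v_u|\le s$ for all $u$, then $g\mapsto\log\sum_ue^{h(u)+g\cdot v_u}$ is $s$-Lipschitz. The Gaussian transport inequality therefore gives
$$|F^\lambda-F|\le s\sqrt{2H(\lambda|\gamma)}, \tag{4.3}$$
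where $\gamma$ is the standard Gaussian law.

**Lemma 4.1 (Conditioning).** *All random variables below take finitely many values.*

*(a) If $\Delta$ is realised by vectors with $|v_u|\le s$, then*
$$0\le F(U;\Delta)-\mathbb EF(U|Z;\Delta)\le s\sqrt{2H(Z)}.$$

*(b) Let $A,B$ take values in $(\mathbb R^\kappa)^N$. Assume that $A$ is a function of $A+B$, and that $\Delta^N(0,B)\le s^2$. Then*
$$|F_N(A+B)-F_N(A)-F_N(B)|\le2s\sqrt{2H(A)}.$$

*Proof.* (a) Take $g$ independent of $Z$, and couple $U$ with $g$ optimally given $Z$. Since $I(U;g)\le I(U;g|Z)$, the first inequality follows.

For the second, couple $U$ with $g$ optimally, and take $Z$ conditionally independent of $g$ given $U$. Then $I(U;g)\ge I(U;g|Z)$. The conditional law $\lambda_Z$ of $g$ satisfies $\mathbb EH(\lambda_Z|\gamma)=I(Z;g)\le H(Z)$. Apply (4.3) conditionally on $Z$.

(b) Let the vectors $v$ realise $\Delta^N$. In (4.1), use the decompositions
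$$I(A+B;g)=I(A;g)+I(B;g|A),\qquad v_{A+B}=v_A+(v_{A+B}-v_A).$$
By translation invariance, for each $a$ the vectors $v_{a+b}-v_a$ realise $\Delta^N$ in the variable $b$. Their norms are at most $s$. Fix a coupling of $A$ with $g$, and optimise over $B$. By (4.3), the terms involving $B$ contribute $\mathbb EF_N(B|A)$, up to an error $s\sqrt{2H(A)}$. Now optimise over the coupling of $A$ with $g$, and apply (a) to $B$. ∎

Let $T\subset\mathbb R^\kappa$ be finite. For $Z\subset\{1,\dots,N\}$, define the kernel
$$\Delta_Z(u,u')=ND\Big(\frac1N\sum_{i\in Z}|u_i-u_i'|^2\Big)$$
on $T^N$. Taking products of covers, we can split $T^N$ into $\mathcal N(T,\varepsilon)^{|Z|}$ cells on which $\Delta_Z\le N\varepsilon^2$. Dudley's bound [22] then gives
$$W(\Delta_Z)\le C_0\sqrt{N|Z|}\,\mathcal D(T), \tag{4.4}$$
with an absolute constant $C_0\ge2$. In particular, $0\le\varphi_N(\nu)\le C_0\mathcal D(T)$ for $\nu$ on $T$.

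We also have $\log\mathcal N(T,\varepsilon)\le\mathcal D(T)^2/\varepsilon^2$. So, with $\Delta=\Delta^N$ on $T^N$ and $R^2=N\sigma(T)^2$,
$$E\ge C_0N\mathcal D(T)\quad\Longrightarrow\quad\text{Proposition 3.3(i) holds, and }E^2\ge NR^2. \tag{4.5}$$

**Lemma 4.2 (Change of marginal).** *Let $\pi=\nu^{\otimes N}$ on $T^N$, and assume $H(\pi'|\pi)\le\eta N$. Then*
$$F_N(\pi)\le F_N(\pi')+CN\mathcal D(T)\,\eta^{1/5}.$$

*Proof.* By (4.4), we may assume $\eta\le1/2$. Marton's inequality [16] gives a coupling of $U\sim\pi$ and $U'\sim\pi'$ for which $Z=\{i:U_i\ne U_i'\}$ satisfies $\mathbb E|Z|\le N\sqrt{\eta/2}$. Subadditivity of entropy yields $H(Z)\le CN\eta^{2/5}$.

We have $\Delta_{Z^c}\le\Delta^N\le\Delta_{Z^c}+\Delta_Z$. By (4.1), $F(\cdot\,;\Delta_{Z^c})$ depends only on the law of the coordinates in $Z^c$. On these coordinates $U$ and $U'$ agree. Hence, by (3.4) and (4.2),
$$F_N(U|Z)\le F(U'|Z;\Delta_{Z^c})+W(\Delta_Z)\le F_N(U'|Z)+W(\Delta_Z).$$
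Take expectations, use (4.4), and apply Lemma 4.1(a) to both $U$ and $U'$ with $s=\sqrt N\sigma(T)$. ∎

### 4.2 Localisation in scale

**Lemma 4.3 (A bounded range of scales).** *Let $n\ge8$ and $N\ge n^{45}$. For every probability measure $\nu$ on a finite set $T$,*
$$\varphi_{2N}(\nu)-\varphi_N(\nu)\le\frac Cn\,\mathcal A,\qquad\mathcal A=\mathcal D(T)+2^{-n/4}\sigma(T)\sqrt{\log|T|}.$$

*Proof.* We may assume $|T|\ge2$. Put $E=C_0N\mathcal A$, $R^2=N\sigma(T)^2$ and $\pi=\nu^{\otimes N}$. We distinguish three cases.

If $E\ge nR^2$, then (3.4) gives $F_{2N}(\pi\otimes\pi)\le R^2/2\le E/n$, and we are done.

Suppose that $2^{-n}\le E/(nR^2)<1$. By (4.5), Proposition 3.3 applies. On $T^N\times T^N$, take the marginal $\pi'\otimes\pi'$ and the cascade formed by two independent copies of $\boldsymbol\Delta$. Its value of $F$ is $2F(\pi';\boldsymbol\Delta)$, and its optimal law is the product of the two optimal laws. Since $D$ is increasing, the kernel $\Delta^{2N}$, evaluated on two replicas at level $j$, is at most
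$$2\max\{\xi_j,\xi_j'\}=\xi_j+\xi_j'+|\xi_j-\xi_j'|.$$
The tangent inequality (3.6), with (b)–(d), gives
$$F_{2N}(\pi'\otimes\pi')\le2F(\pi';\boldsymbol\Delta)+\frac14\sum_jw_j\mathbb E|\xi_j-\xi_j'|+\frac{w_0R^2}2\le2F_N(\pi)+\frac{CE}n.$$
By (a), Lemma 4.2 applies in dimension $2N$ with $\eta=4n^{-5}$. It replaces $\pi'\otimes\pi'$ by $\pi\otimes\pi$ at cost $CE/n$.

Finally, suppose that $t=2^nE/(nR^2)<1$. Replacing $D$ by $t^2D$ replaces $(E,R)$ by $(tE,tR)$, and puts us in the previous case. Divide the resulting inequality by $t$ and use (4.2). The additional error is at most
$$\frac{2N\log|T|}t=\frac{2nN^2\sigma(T)^2\log|T|}{2^nE}\le2n\,2^{-n/2}E\le\frac{CE}n.\qquad∎$$

**Proposition 4.4 (Doubling).** *For every finite $S$, every probability measure $\nu$ on $S$ and every $N$,*
$$\varphi_{2N}(\nu)-\varphi_N(\nu)\le C\,\mathcal D(S)\,N^{-1/45}.$$

*Proof.* By (4.4), we may assume $N\ge8^{45}$. Let $n$ be the largest multiple of $4$ with $n^{45}\le N$. Write $\sigma=\sigma(S)$.

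Intersecting optimal covers gives nested partitions $\mathcal S_i$ of $S$, $i\ge0$. The cells of $\mathcal S_i$ have diameter at most $2^{-i}\sigma$, and
$$\log|\mathcal S_i|\le\eta_i:=\sum_{k=1}^i\log\mathcal N(S,2^{-k}\sigma).$$
Put $\varepsilon_i=2^{-i}\sigma\sqrt{\eta_i}$. Then
$$\sum_i\varepsilon_i\le2\sum_{k\ge1}2^{-k}\sigma\sqrt{\log\mathcal N(S,2^{-k}\sigma)}\le4\mathcal D(S).$$
Hence some residue class $i_1<i_2<\dots$ of the positive integers modulo $n/4$ satisfies
$$\sum_{l\ge1}\varepsilon_{i_l}\le16\,\mathcal D(S)/n. \tag{4.6}$$
Set $i_0=0$, so that $\varepsilon_{i_0}=0$.

Let $\Pi_l$ map each cell of $\mathcal S_{i_l}$ to one of its points. Then $\Pi_l\circ\Pi_{l+1}=\Pi_l$, the map $\Pi_0$ is constant, and $\Pi_l$ is the identity for large $l$. Let $T_l$ and $\nu_l$ be the images of $S$ and $\nu$ under $\Pi_{l+1}-\Pi_l$.

Take $U\sim\nu^{\otimes N'}$, with $N'\in\{N,2N\}$, and let the maps act coordinatewise. Apply Lemma 4.1(b) with $A=\Pi_lU$, $B=\Pi_{l+1}U-\Pi_lU$ and $s=\sqrt{N'}\,2^{-i_l}\sigma$. Summing over $l$ and using (4.6) gives
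$$\Big|\varphi_{N'}(\nu)-\sum_l\varphi_{N'}(\nu_l)\Big|\le3\sum_l\varepsilon_{i_l}\le\frac Cn\mathcal D(S). \tag{4.7}$$

It remains to bound the quantity $\mathcal A$ of Lemma 4.3 for each $T_l$. We have $\sigma(T_l)\le2^{1-i_l}\sigma$ and $\log|T_l|\le\eta_{i_{l+1}}$. Let $i_l\le i\le i_{l+1}$. On a cell of $\mathcal S_i$, the map $\Pi_l$ is constant and $\Pi_{l+1}$ takes values in that cell. So $\log\mathcal N(T_l,2^{-i}\sigma)\le\eta_i$. Since $i_{l+1}-i_l\le n/4$, we obtain
$$\mathcal D(T_l)\le2\sum_{i=i_l}^{i_{l+1}}\varepsilon_i,\qquad2^{-n/4}\sigma(T_l)\sqrt{\log|T_l|}\le2\varepsilon_{i_{l+1}}.$$
These bounds sum over $l$ to at most $C\mathcal D(S)$. Apply Lemma 4.3 to each $\nu_l$, and conclude with (4.7). ∎

## 5 The limiting free energy

### 5.1 Finite state spaces

For $h\in\mathbb R^S$, or for bounded $h$ if $S$ is infinite, let $f_{x,h}$ be defined as $f_x$ with $\mu$ replaced by $e^h\mu$. Applying the Boué–Dupuis formula [4] at each step of the recursion, as in Auffinger and Chen [2], gives
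$$f_{x,h}(0,0)=\sup_\alpha\mathbb E\Big[\log\int_Se^{\,h(u)+u\cdot(B_Q+\int_0^Qx\alpha\,dq)-\frac12|u|^2\int_0^Qx\,dq}\,\mu(du)-\frac12\int_0^Qx|\alpha|^2dq\Big].$$
Here $B$ is a Brownian motion in $\mathbb R^\kappa$, and $\alpha$ runs over bounded adapted processes. For each $\alpha$, the expectation is jointly convex in $(x,h)$. So $f_{x,h}(0,0)$ is jointly convex. This proves the convexity assertion of Theorem 2.1.

For the rest of this subsection, $S$ is finite. Put
$$\mathcal G(\nu,x)=F(\nu;\mathbf L_x^1)+\frac14\int D^*dx.$$

**Lemma 5.1 (Identification).** *For every probability measure $\nu$ on $S$,*
$$\liminf_{N\to\infty}\varphi_N(\nu)\ge\inf_{x\in\mathcal X}\mathcal G(\nu,x).$$

*Proof.* Here $S$ and $D$ are fixed, and $o(\cdot)$ refers to $N\to\infty$. Take $\pi=\nu^{\otimes N}$, $E=C_0N\mathcal D(S)$, $R^2=N\sigma(S)^2$ and $n=\lfloor N^{1/45}\rfloor$. Since $E/R^2$ is constant, Proposition 3.3 applies for large $N$.

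Let $\rho_j=\|U-U_j'\|^2/N$ and $r_j=\mathbb E\rho_j$. The sequence $r_j$ is non-increasing, because $Nr_j/2$ is the mean conditional variance of $U$ given $\mathcal F_j$. Fix $\delta>0$, and put
$$q_j=D'(r_j+\delta),\qquad x=\sum_jw_j\mathbf 1_{[q_j,\infty)},\qquad\mathbf L=\mathbf L_x^N.$$
The $q_j$ are non-decreasing and bounded by $D'(\delta)$. Concavity of $D$ gives $q_jr_j+D^*(q_j)\le D(r_j)+D(\delta)$.

Since $\xi_j=ND(\rho_j)$, property (d) implies
$$\sum_jw_j\mathbb E|\rho_j-r_j|\le\frac{CE}{nND'(d)}=o(1).$$
By subadditivity and Jensen's inequality, $\sum_jw_j\big(D(r_j)-\mathbb ED(\rho_j)\big)=o(1)$. Now (3.6), with (b) and (c), yields
$$\frac1NF(\pi';\mathbf L)+\frac14\int D^*dx\le\varphi_N(\nu)+\frac14D(\delta)+o(1). \tag{5.1}$$
The optimal law for $(\pi,\mathbf L)$ is a product over the coordinates, so $F(\pi;\mathbf L)=NF(\nu;\mathbf L_x^1)$. It therefore suffices to show that
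$$F(\pi;\mathbf L)\le F(\pi';\mathbf L)+o(N). \tag{5.2}$$

By (a) and Marton's inequality, $\pi$ and $\pi'$ can be coupled at mean Hamming distance $o(N)$. Fano's inequality then gives $H(\pi')\le H(\pi)+o(N)$. Let $h'\in\mathbb R^{S^N}$ satisfy $\sum e^{h'}=1$. For $\lambda>0$, put
$$h(u)=\max_{u'}\big\{h'(u')-\lambda\,\#\{i:u_i\ne u_i'\}\big\}.$$
Then $\pi(h)\ge\pi'(h')-\lambda\,o(N)$, uniformly in $h'$.

The total field $Y_0+\dots+Y_K$ of $\mathbf L$ has the form $Y(u)=\sum_i\zeta_i(u_i)$. The $\zeta_i$ are i.i.d. Gaussian vectors indexed by $S$, with means and variances bounded in terms of $S$ and $D'(\delta)$. We have $\log\sum e^{h+Y}\le A+B$, where
$$A=\log\sum_ue^{h'(u)+Y(u)},\qquad B=\sum_i\log\Big(1+e^{-\lambda}\sum_{a,b\in S}e^{\zeta_i(a)-\zeta_i(b)}\Big).$$
Let $\mathcal T$ be the functional that applies the recursion of Section 3.1 to a terminal random variable. It is monotone and convex, and $\mathcal T(\cdot)\le\log\mathbb E\exp(\cdot)$.

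By (3.4), $\mathcal T(A)=\Phi(h';\mathbf L)\ge0$. By Jensen's inequality, $\mathcal T(2A)\le C_1N$, with $C_1$ depending only on $S$ and $D'(\delta)$. Given $\varepsilon\in(0,1/2)$, we can choose $\lambda$, independently of $N$, so that $\mathcal T(B/\varepsilon)\le N$. Convexity gives
$$\Phi(h;\mathbf L)\le(1-2\varepsilon)\mathcal T(A)+\varepsilon\mathcal T(2A)+\varepsilon\mathcal T(B/\varepsilon)\le\Phi(h';\mathbf L)+\varepsilon(C_1+1)N.$$
Take the infimum over $h'$ in the definition of $F(\pi';\mathbf L)$. Since $\varepsilon$ is arbitrary, (5.2) follows. Finally, let $\delta\downarrow0$ in (5.1). ∎

*Proof of (2.2) for finite $S$.* Taking $h=\log\mu^{\otimes N}$ in the definition of $F$ gives $\mathbb Ep_N\ge\varphi_N(\nu)-H(\nu|\mu)$ for every $\nu$. Sum Proposition 4.4 over $N,2N,4N,\dots$ and use Lemma 5.1. This gives
$$\mathbb E\,p_N\ge\sup_\nu\inf_x\big\{\mathcal G(\nu,x)-H(\nu|\mu)\big\}-C\mathcal D(S)N^{-1/45}.$$
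The expression in braces equals
$$\inf_h\big\{f_{x,h}(0,0)-\nu(h)\big\}+\frac14\int D^*dx.$$
It is concave and upper semicontinuous in $\nu$ on a compact simplex. It is convex in $x$, by the joint convexity shown above. Fan's minimax theorem [8] lets us exchange the supremum and the infimum.

For fixed $x$, the supremum over $\nu$ equals $\mathcal P(1)[x]$. Indeed, $h=0$ gives the upper bound, and $\nu=\nabla_hf_{x,h}(0,0)|_{h=0}$ attains it. Together with (3.5), this proves (2.2). ∎

### 5.2 Discretisation and zero temperature

*Proof of Theorem 2.1.* Let $\mu_\delta$ be the image of $\mu$ under a measurable map from $S$ to a finite subset of $S$ that moves points by at most $\delta$ in Euclidean distance. Keep the same $d$. Squared distances in $S$ change by at most $4\delta\sqrt d$. By (3.4), $\mathbb Ep_N$ changes by at most $\frac14D(4\delta\sqrt d)$, uniformly in $N$.

Next, fix $Q>0$. Replacing each jump point $q_j$ of $x$ by $\min\{q_j,Q\}$ does not increase $f_x(0,0)$, by (3.4). It increases $\int D^*dx$ by at most $D^*(Q)$. For order parameters with $x(Q)=1$, passing from $\mu$ to $\mu_\delta$ changes $f_x(0,0)$ by at most $Q\delta\sqrt d$. Hence $\mathcal P(1)$ changes by at most
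$$\tfrac14D^*(Q)+Q\delta\sqrt d.$$
Since $D$ is continuous at $0$, we have $D^*(Q)\to0$ as $Q\to\infty$. So this change tends to $0$ as $\delta\downarrow0$.

The support of $\mu_\delta$ has a finite entropy integral, which is at most $\mathcal D(S)$. The finite case therefore gives (2.2), and also $\mathbb Ep_N\to\mathcal P(1)$ when $\mathcal D(S)=\infty$. Gaussian concentration gives
$$\mathbb P\big(|p_N-\mathbb Ep_N|>t\big)\le2\exp\Big(-\frac{Nt^2}{2\max_{a\in S}D(|a|^2)}\Big).$$
This yields almost sure and $L^1$ convergence. ∎

*Proof of Corollary 2.2.* As $\beta\uparrow\infty$, the quantity $\mathbb Ep_N(\beta)/\beta$ increases to $N^{-1/2}\mathbb E\max_{S^N}X_N$. Its limit in $N$, which is $\mathcal P(\beta)/\beta$, is therefore non-decreasing in $\beta$. Divide (2.2) by $\beta$ and let $\beta\to\infty$.

Let $S=[0,1]$ and $\sigma=\sigma(S)$. The case $N=1$ gives $\mathbb E\max_SX_1\le\mathcal P_\infty$. It remains to recall Fernique's bound $\mathcal D(S)\le C\,\mathbb E\max_SX_1$.

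For $\varepsilon<\sigma$, define $l_\varepsilon$ by $D(l_\varepsilon^2)=\varepsilon^2$, so that $\mathcal N(S,\varepsilon)\le2/l_\varepsilon$. Let $\lambda$ be any probability measure on $S$. For at least half of the points $t\in[0,1]$, the $\varepsilon$-ball around $t$ has $\lambda$-measure at most $4l_\varepsilon$. Averaging the majorising measure theorem [22] over $t$ gives
$$\mathcal D(S)\le C\,\mathbb E\max_SX_1+C\sigma.$$
Finally, $\sigma\le\sqrt{2\pi}\,\mathbb E\max_SX_1$. ∎

*Proof of Corollary 2.3.* We claim that
$$\big|\mathbb E\cos(z\sqrt N\vartheta_1)-e^{-z^2/2}\big|\le\frac CN\big(1-e^{-z^2/2}\big),\qquad z\in\mathbb R.$$
For $|z|\ge1$, this holds because $\sqrt N\vartheta_1$ is within $C/N$ of a standard Gaussian in total variation [7]. For $|z|\le1$, compare the Taylor series. The ratio of the moments of order $2j$ is $\prod_{i<j}(1+2i/N)^{-1}$, which lies in $[1-j^2/N,1]$.

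By the claim, the increment variances of $Y$ and $X_N$ agree up to a factor $1\pm C/N$. The Sudakov–Fernique inequality and Corollary 2.2 finish the proof. ∎

## 6 Outlook

We do not expect the exponent $1/45$ to be optimal. The product structure enters through Marton's inequality, the splitting into scales and the doubling step. Our results therefore do not cover the Euclidean ball considered in [10, 13]. Proposition 3.3, however, holds on an arbitrary finite set. It would be interesting to use it to obtain uniform formulas for general convex bodies.

## Appendix A. Concavity in the covariance

We prove Lemma 3.1, which is due to [5]. The argument there uses a matrix-valued Brascamp–Lieb inequality and finite trees. Below, that inequality is replaced by a direct integration by parts.

**One level.** Let $K=0$, and let $\langle\cdot\rangle$ be the Gibbs average at the optimal $h$. Move $\Delta$ in a direction $\dot\Delta$, and put $\Gamma=-\dot\Delta/2$. Decompose
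$$\Gamma(u,u')=\langle\Gamma\rangle+k(u)+k(u')+\tilde\Gamma(u,u'),$$
where $k$ and $\tilde\Gamma$ are $\langle\cdot\rangle$-centred in each variable. For $c\in\mathbb R^\Sigma$, two Gaussian integrations by parts give
$$\frac{d^2}{dt^2}\Phi(h+tc;\Delta+t\dot\Delta)\Big|_{t=0}=\mathbb E\big\langle(c-\langle c\rangle-k)^2\big\rangle-\frac12\mathbb E\langle\tilde\Gamma^2\rangle. \tag{A.1}$$
It suffices to find $c$ for which (A.1) is non-positive. Then $F$ is touched from above, at each interior point of the segment, by a function with non-positive second derivative. This implies concavity.

For smooth compactly supported functions $\phi_u(g)$, put $Z_u=\nabla\phi_u-\langle\nabla\phi\rangle$. Define $\delta Z$ by $\mathbb E[f\,\delta Z]=\mathbb E[\nabla f_U\cdot Z_U]$ for all smooth $f=f_u(g)$. Let
$$B(u,u')=Z_u\cdot(v_{u'}-\langle v\rangle),$$
which is centred in both variables. Given $U$, the negative log-density of $g$ has Hessian $\mathrm{Id}+\operatorname{Cov}_{\langle\cdot\rangle}(v)$. Bochner's identity therefore gives
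$$\mathbb E(\delta Z)^2\ge\mathbb E\langle B^2\rangle+\mathbb E\big\langle\operatorname{tr}\big[(\nabla Z)^2\big]\big\rangle.$$
Differentiating $\langle Z\rangle=0$ shows that $\langle\nabla Z\rangle=-\langle Z\otimes(v-\langle v\rangle)\rangle$. The matrix $\nabla Z_u-\langle\nabla Z\rangle$ is symmetric. Hence
$$\big\langle\operatorname{tr}\big[(\nabla Z)^2\big]\big\rangle\ge\langle B(u,u')B(u',u)\rangle.$$
So $\mathbb E(\delta Z)^2\ge2\mathbb E\langle B_{\rm s}^2\rangle$, where $B_{\rm s}$ is the symmetric part of $B$. Moreover, $\mathbb E[k\,\delta Z]=\mathbb E\langle\Gamma B\rangle=\mathbb E\langle\tilde\Gamma B_{\rm s}\rangle$. Thus the projection of $k$ onto the $L^2$-closure of the functions $\delta Z$ has squared norm at most $\frac12\mathbb E\langle\tilde\Gamma^2\rangle$.

Let $f$ be the component of $k$ orthogonal to this closure. The differences $f_u-f_{u_0}$ solve an elliptic system with smooth coefficients, so they are smooth. Testing with $\phi_u=\chi^2(f_u-f_{u_0})$, for a cut-off function $\chi$, gives
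$$\mathbb E\Big[\chi^2\sum_i\operatorname{Var}_{\langle\cdot\rangle}(\partial_if)\Big]\le4\,\mathbb E\big[|\nabla\chi|^2\operatorname{Var}_{\langle\cdot\rangle}(f)\big].$$
Letting $\chi\uparrow1$ shows that the differences are constant in $g$. Since $\langle k\rangle=\langle\delta Z\rangle=0$, we get $f=c-\langle c\rangle$ for a deterministic $c$. With this $c$, (A.1) is non-positive.

**Several levels.** Choose the covariance of $Y_j$ to be linear in $\Delta_j$. Consider the $b$-ary tree of depth $K$. Attach to each vertex at depth $j$ an independent copy of $Y_j$. If $j\ge1$, attach also an independent centred Gaussian variable of variance $2m_j^{-2}\log b$. Summing along branches gives a Gaussian field on $\Sigma\times\{1,\dots,b\}^K$. Its kernel is affine in $\boldsymbol\Delta$, and its mean can be absorbed into $h$ at the cost of a linear term.

Apply the one-level result with marginal $\pi\otimes\text{uniform}$. By convexity and symmetry, the optimal $h$ does not depend on the leaf. So $\inf_h\{\Phi^{(b)}(h)-\pi(h)\}$ is concave in $\boldsymbol\Delta$, where $\Phi^{(b)}$ is the mean log-partition function with the leaf weights normalised to have sum one.

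As $b\to\infty$, these weights converge to the Ruelle cascade with parameters $m_1,\dots,m_K$ [6]. Hence $\Phi^{(b)}\to\Phi$ pointwise [20, Chapter 2]. The functions $\Phi^{(b)}$ are convex, and they are bounded below by $\max h$ minus a constant independent of $b$. Their infima therefore converge, and concavity passes to the limit. ∎
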